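# On the Generalization of Relaxed Margins: Optimal Sample Complexity for Boosting without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data are not separable, a boosting algorithm can restrict the distributions that it hands to the weak learner, and it then maximizes a relaxed margin. We determine how many examples are needed for this margin to be nearly optimal on the population. Our main tool is an inequality showing that the margins of any voting method generalize with no logarithmic loss once the method is averaged over random quarters of the sample. For the soft margin, which is the average margin of the worst $\alpha$ fraction of examples, the sample complexity is $\Theta\big((d+\log(1/\delta))/(\alpha\epsilon^2)\big)$ for every base class of VC dimension $d\ge2$. For an arbitrary symmetric set $C$ of admissible distributions we give an explicit modulus $\omega_C$, and prove that the minimax loss from $m$ examples has order $\omega_C(\sqrt{d/m})$ whenever $\log^2m\lesssim d\le m$. Both rates are attained by a single weighted vote, using polynomially many calls to the weak learner. An exact maximizer of the empirical relaxed margin can fail to attain them. The same inequality gives logarithm-free margin bounds on the classification error for noisy data.

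## 1 Introduction

Boosting rests on an equivalence: every distribution over the examples admits a weak hypothesis with edge $\gamma$ exactly when some weighted vote has margin $\gamma$ on every example. Noisy data rarely satisfy either condition. Shalev-Shwartz and Singer [SSS08] therefore restricted the admissible distributions, showed that each restriction corresponds to a relaxed margin, and gave one algorithm that maximizes all of these margins. Their analysis concerns the training set. They asked whether the equivalence can also lead to better generalization bounds.

For separable data the statistical question is now well understood. Bounds that hold for all voting classifiers carry a logarithmic factor, which can be removed by voting over several runs on subsamples. The proofs use the fact that each run classifies its entire subsample correctly, and this is the assumption that the relaxations were designed to avoid.

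In this paper we give optimal rates for the relaxed problems. The algorithm runs the booster of [SSS08] on random quarters of the sample and averages the weight vectors. For the soft margin at level $\alpha$, its output is within $O\big(\sqrt{(d+\log(1/\delta))/(\alpha m)}\big)$ of the best voting classifier, and no learner does better on any class of VC dimension $d\geq 2$. For a general relaxation, the optimal rate is determined by how well each admissible distribution splits into a part of small mass and a part of small $\ell_2$ norm. These results are Theorems 12 and 13.

The proof passes from margins to edges, as the equivalence suggests. For each example, compare its average margin over the runs that saw it with its average margin over the runs that did not. We use these differences as *weights on the examples*. Being averages, the weights do not depend on any particular run. The squared length of the vector of differences is then bounded by the edge that one weak hypothesis can achieve on random labels under these fixed weights. As a result the squared differences sum to $O(d)$, however large the sample and however noisy the labels.

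**Related Work** Margin bounds for voting classifiers begin with [SFBL98, KP02]. The sharpest uniform bounds are those of [HL25, LS25], and Høgsgaard [Høg26] recently determined the generalization error of AdaBoost. These bounds multiply the complexity term by logarithmic factors, which are unavoidable for arbitrary voting classifiers [GKL20].

Hanneke [Han16] removed the logarithm from realizable PAC learning by voting over subsamples. Larsen [Lar23] proved that Breiman's bagging [Bre96] does the same, and a majority of three also suffices [AHLZ24, RZ26]. Optimal weak-to-strong learners for separable data appear in [LR22, Lar23, CLZ26]. For agnostic classification, [HLZ24] obtained the optimal dependence on the best achievable error outside a narrow regime, and [MQZ26] obtained it in general. Our Corollary 10 extends bounds of this form to margin errors.

Relaxed margins are instances of distributionally robust objectives, whose dependence on $m$ was studied by Duchi and Namkoong [DN21]. For the soft margin, stochastic gradient methods avoid logarithms when a strongly convex regularizer of small range is available [LCDS20]. A VC class need not have such a regularizer, and these methods do not work through a weak learner. To our knowledge, matching bounds over the convex hull of a VC class were not known, even for the soft margin.

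Our proof borrows several ideas. Soloff, Barber and Willett [SBW24] showed that bagging stabilizes the prediction of any algorithm at a fixed test point. We need stability at the removed example itself, which is where the base class enters. Comparing selected with unselected examples is also the basis of [SZ20]. The use of prefixes and martingales to turn a leave-one-out bound into a high-probability bound is due to [ACSZ23]. Lemma 7 is a form of Maurey's infimal convolution inequality [Mau91].

## 2 Notation and basic definitions

Let $z_i=(x_i,y_i)$, $i\in[m]$, be drawn independently from a distribution $P$ on $\mathcal X\times\{\pm1\}$. We assume that $m$ is a multiple of 4 and put $s=m/4$. The base class $\mathcal H$ is a countable set of functions from $\mathcal X$ to $[-1,1]$. A *voting classifier* is a combination $v=\sum_jw_jh_j$ with $\|\mathbf w\|_1\le1$, and its margin on $(x,y)$ is $y\,v(x)$. Given a distribution over examples, the weak learner returns a hypothesis of largest absolute edge, with ties broken by a fixed rule.

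**Definition 1 (edge on random labels)** *Let $R$ be the least number such that for all $n$, all $x_1,\dots,x_n$ and all $\mathbf a\in\mathbb R^n$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\sigma_ia_ih(x_i)\Big|\le R\,\|\mathbf a\|_2 ,$$
*where the $\sigma_i$ are independent uniform signs.*

The supremum is unchanged if taken over all voting classifiers. For a finite class, $R\le\sqrt{2\ln(2|\mathcal H|)}$. For a $\pm1$-valued class of VC dimension $d\ge1$, we have $R=O(\sqrt d)$. This follows from Dudley's entropy bound [BLM13] and Haussler's packing bound [Hau95], applied to the measure proportional to $a_i^2$.

We write $q_X$ for the non-decreasing quantile function of a random variable $X$, and $q_v$ for that of the margin of $v$ under $P$. For functions on $(0,1]$, inner products and norms refer to Lebesgue measure. A *weight function* is a bounded non-increasing function $D:(0,1]\to\mathbb R_+$. A *profile* is a non-increasing $D\ge0$, not necessarily bounded, with $\int D=1$. A profile describes a reweighting of the examples, listed from heaviest to lightest.

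**Definition 2 (relaxed margin)** *A relaxation is a non-empty set $C$ of profiles. We put*
$$\rho_C(q)=\inf_{D\in C}\langle D,q\rangle,\qquad \rho_C(v)=\rho_C(q_v).$$
*The shortfall of $v$ is $\sup_{v'}\rho_C(v')-\rho_C(v)$, where $v'$ ranges over voting classifiers.*

The set $C=\{D\le1/\alpha\}$ gives the *soft margin* $\frac1\alpha\int_0^\alpha q_v$.

On $s$ examples, $\rho_C$ is the minimum of the weighted margin over a convex, permutation-invariant subset of the simplex. Such a subset is the intersection of the simplex with the unit ball of a symmetric norm. By [SSS08, Example 1], the best relaxed margin equals the smallest maximal edge over admissible distributions. By [SSS08, Thm. 9], it can be attained to within $\epsilon$ using $O(\log(m)/\epsilon^2)$ calls to the weak learner.

**Definition 3 (modulus)** *For $r>0$,*
$$\omega_C(r)=\sup_{D\in C}\ \inf_{\tau\ge0}\Big(\int[D-\tau]_++r\,\|\min\{D,\tau\}\|_2\Big).$$

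Note that $\omega_C(cr)\le c\,\omega_C(r)$ for $c\ge1$.

**Definition 4 (bagging)** *A bag $B$ is a sequence of $s$ distinct indices from $[m]$, and $\mathbb E_B$ is the uniform average over bags. Fix any procedure that maps the sequence of examples in $B$ to a voting classifier $v_B$. Let $\hat q_B$ be the quantile function of the margins of $v_B$ on $B$. We put*
$$\bar v=\mathbb E_B\,v_B,\qquad \bar q=\mathbb E_B\,\hat q_B .$$

Finally, for a convex $G:\mathbb R^K\to\mathbb R_+$ and $\lambda>0$, let
$$G_\lambda(\mathbf u)=\inf_{\mathbf u'}\Big(G(\mathbf u')+\frac{\|\mathbf u-\mathbf u'\|_\infty^2}{\lambda}\Big).$$
This function is convex. The triangle inequality gives $G_\lambda\le(G_{\lambda/2})_{\lambda/2}$.

Table 1: Main notation.

| Symbol | Meaning |
|---|---|
| $R$, $d$ | edge on random labels, VC dimension |
| $q_v$ | quantiles of the population margin of $v$ |
| $\bar v$, $\bar q$ | bagged classifier, averaged training quantiles |
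| $\rho_C$, $\omega_C$ | relaxed margin and its modulus |
| $[x]_+$ | $\max\{0,x\}$ |

## 3 Edges and the generalization of averages

This section proves the inequality from which all our upper bounds follow. We state it for vector-valued functions, because we will later track many quantiles at once.

Let $\mathcal U$ be a set of functions from examples to $I^K$, where $I$ is a closed interval of length $\ell$. Assume that for all examples $z_1,\dots,z_n$, all coordinates $k_1,\dots,k_n\in[K]$ and all $\mathbf a\in\mathbb R^n$,
$$\mathbb E\sup_{u\in\mathcal U}\sum_i\sigma_ia_i\,u(z_i)_{k_i}\le R_{\mathcal U}\|\mathbf a\|_2. \tag{1}$$
Fix any procedure that maps the examples in a bag $B$ to some $u_B\in\mathcal U$, and let $\bar u=\mathbb E_Bu_B$.

**Theorem 5** *Let $G:\mathbb R^K\to\mathbb R_+$ be convex and let $\lambda>0$. With probability at least $1-\delta$,*
$$\mathbb E_{z\sim P}\,G_\lambda(\bar u(z))\ \le\ \mathbb E_B\,\frac1s\sum_{i\in B}G(u_B(z_i))+\frac{32R_{\mathcal U}^2+8\ell^2\ln(1/\delta)}{\lambda m}.$$

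The training loss enters with coefficient one, no Lipschitz constant of $G$ appears, and the procedure need not be stable.

We need two lemmas. For $T\subseteq[m]$, let $\mathbb E_{B\subseteq T}$ be the average over the bags contained in $T$, and let $\bar u_T=\mathbb E_{B\subseteq T}\,u_B$.

**Lemma 6** *Fix the sample and a set $T$ of size $n\ge2s$. For $i\in T$ let*
$$\mathbf u_i^{\rm in}=\mathbb E_{B\subseteq T}[u_B(z_i)\mid i\in B],\qquad \mathbf u_i^{\rm out}=\bar u_{T\setminus\{i\}}(z_i).$$
*Then*
$$\frac1n\sum_{i\in T}\|\mathbf u_i^{\rm in}-\mathbf u_i^{\rm out}\|_\infty^2\le\frac{4R_{\mathcal U}^2}{s}.$$

**Proof:** Let $k_i$ be a coordinate at which $\mathbf u_i^{\rm in}-\mathbf u_i^{\rm out}$ is largest in absolute value, and let $a_i$ be its value there. Write $u[i]=a_i\,u(z_i)_{k_i}$ and $p=s/n$.

Draw $2s$ distinct indices from $T$ in random order. Call the first half $B=(b_j)$ and the second half $B'=(b'_j)$. Each $i$ lies in $B$ with probability $p$ and in $B'$ with probability $p$. Given $i\in B'$, the bag $B$ is uniform among the bags in $T\setminus\{i\}$. Therefore
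$$\mathbb E\sum_{j=1}^s\big(u_B[b_j]-u_B[b'_j]\big)=p\sum_{i\in T}a_i(\mathbf u_i^{\rm in}-\mathbf u_i^{\rm out})_{k_i}=p\|\mathbf a\|_2^2 .$$

Now replace $u_B$ by a supremum over $\mathcal U$. The weights $\mathbf a$ do not depend on $(B,B')$, and exchanging $b_j$ with $b'_j$ preserves the distribution of the pair. Hence, by Eq. (1),
$$p\|\mathbf a\|_2^2\le\mathbb E\sup_{u\in\mathcal U}\sum_j\sigma_j\big(u[b_j]-u[b'_j]\big)\le2R_{\mathcal U}\,\mathbb E\Big(\sum_{i\in B}a_i^2\Big)^{1/2}\le2R_{\mathcal U}\sqrt p\,\|\mathbf a\|_2 .$$
Thus $\|\mathbf a\|_2^2\le4R_{\mathcal U}^2/p$, which is the claim. ■

**Lemma 7** *Let $g:\mathbb R^K\to\mathbb R_+$ be convex, let $U$ be a random element of $I^K$, and let $\mu>0$. For $\eta=\mu/(2\ell^2)$,*
$$\mathbb E\exp\big(\eta\,(\mathbb E g_\mu(U)-g(U))\big)\le1 .$$

**Proof:** Subtracting a constant from $g$ does not affect the claim, so assume that its minimum over $I^K$ is zero, attained at $\mathbf u_0$. For $\mathbf u\in I^K$ put $x=\eta g(\mathbf u)$ and $\theta=\min\{x,1\}$. Taking $\mathbf u'=(1-\theta)\mathbf u+\theta\mathbf u_0$ in the definition of $g_\mu$ gives
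$$\eta g_\mu(\mathbf u)\le(1-\theta)x+\theta^2/2\le1-e^{-x}.$$
Hence $\mathbb Ee^{-\eta g(U)}\le1-\eta\,\mathbb Eg_\mu(U)\le e^{-\eta\,\mathbb Eg_\mu(U)}$. ■

**Proof:** [of Thm. 5] Put $g=G_{\lambda/2}$ and $\eta=\lambda/(4\ell^2)$. For a permutation $\pi$ of $[m]$, let $T_n=\{\pi(1),\dots,\pi(n)\}$ and
$$\Psi_\pi=\sum_{n=m/2+1}^m\Big(\mathbb E_z\,G_\lambda\big(\bar u_{T_{n-1}}(z)\big)-g\big(\bar u_{T_{n-1}}(z_{\pi(n)})\big)\Big).$$
The function $\bar u_{T_{n-1}}$ depends only on the examples that precede $z_{\pi(n)}$. Apply Lemma 7 conditionally at each step, with $\mu=\lambda/2$, and use $G_\lambda\le g_{\lambda/2}$. This gives $\mathbb Ee^{\eta\Psi_\pi}\le1$.

Let $\Psi$ be the average of $\Psi_\pi$ over all permutations. By Jensen's inequality $\mathbb Ee^{\eta\Psi}\le1$. So with probability at least $1-\delta$,
$$\frac2m\Psi\le\frac{8\ell^2\ln(1/\delta)}{\lambda m}. \tag{2}$$

It remains to bound $\Psi$ from below, which we do for every fixed sample. Fix $n$. The average of $\bar u_{T_{n-1}}$ over $\pi$ is $\bar u$. By convexity, the first term of the summand therefore averages to at least $\mathbb E_zG_\lambda(\bar u(z))$.

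For the second term, condition on $T_n=T$. Then $\pi(n)$ is uniform in $T$, so the term averages to
$$\begin{aligned}\frac1n\sum_{i\in T}g(\mathbf u_i^{\rm out})&\le\frac1n\sum_{i\in T}\Big(G(\mathbf u_i^{\rm in})+\frac2\lambda\|\mathbf u_i^{\rm in}-\mathbf u_i^{\rm out}\|_\infty^2\Big)\\&\le\mathbb E_{B\subseteq T}\,\frac1s\sum_{i\in B}G(u_B(z_i))+\frac{32R_{\mathcal U}^2}{\lambda m}.\end{aligned}$$
The last step uses the convexity of $G$ and Lemma 6. Averaging over $T$ turns $\mathbb E_{B\subseteq T}$ into $\mathbb E_B$. Substituting both bounds into Eq. (2) proves the theorem. ■

## 4 Generalization of relaxed margins

We now compare the population quantiles of $\bar v$ with the training quantiles $\bar q$. Throughout this section the procedure $B\mapsto v_B$ is arbitrary, so it may be AdaBoost or any other voting method. We first treat one profile, then all profiles at once. Put
$$r(\delta)=\sqrt{\frac{32(R+4)^2+128\ln(1/\delta)}{m}} .$$

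### 4.1 A first bound: one profile and the soft margin

**Theorem 8** *Fix a weight function $D$. With probability at least $1-\delta$,*
$$\langle D,q_{\bar v}\rangle\ \ge\ \langle D,\bar q\rangle-r(\delta)\,\|D\|_2 .$$

Take $D=\frac1\alpha\mathbf 1_{(0,\alpha]}$. The theorem says that the population soft margin of $\bar v$ is at least the average training soft margin minus $r(\delta)/\sqrt\alpha$. A direct application of the contraction principle would give a loss of order $r(\delta)/\alpha$.

**Proof:** Assume $\|D\|_2>0$. After a change on a null set, $D(t)=\nu([t,1])$ for a finite measure $\nu$ on $(0,1]$. Consequently,
$$\langle D,q\rangle=\int\Big(\int_0^tq\Big)\,d\nu(t). \tag{3}$$

Let $\mathcal U$ consist of the functions $z\mapsto(b_k-y\,v(x))_{k\in[s]}$, where $v$ is a voting classifier and $-1\le b_1\le\dots\le b_s\le1$. Here $\ell=4$. The extreme points of the set of such $\mathbf b$ are the vectors $(-1,\dots,-1,1,\dots,1)$. At an extreme point, for some $k$,
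$$\sum_i\sigma_ia_ib_{k_i}=\sum_i\sigma_ia_i-2\sum_{i:\,k_i\le k}\sigma_ia_i .$$
By Doob's inequality, the expected maximum over $k$ is at most $4\|\mathbf a\|_2$. So Eq. (1) holds with $R_{\mathcal U}=R+4$.

Define $u_B$ by taking $v=v_B$ and letting $b_k$ be the $k$th smallest margin of $v_B$ on $B$. Then $b_{\lceil ts\rceil}=\hat q_B(t)$. Let
$$G(\mathbf u)=\int[u_{\lceil ts\rceil}]_+\,d\nu(t),\qquad c=\int t\,\bar q(t)\,d\nu(t).$$
By the equality case of Lemma 14(a) and by Eq. (3), the training loss in Thm. 5 equals $c-\langle D,\bar q\rangle$.

Since $G$ is non-decreasing in each coordinate, there is a bounded function $e(z)\ge0$ such that
$$G_\lambda(\bar u(z))=G(\bar u(z)-e(z)\mathbf 1)+e(z)^2/\lambda .$$
Write $X=y\,\bar v(x)$ and $\|e\|^2=\mathbb E_z\,e(z)^2$. Parts (a) and (b) of Lemma 14 give
$$\begin{aligned}\mathbb E_zG_\lambda(\bar u(z))&=\int\mathbb E_z[\bar q(t)-X-e]_+\,d\nu(t)+\|e\|^2/\lambda\\&\ge c-\langle D,q_{X+e}\rangle+\|e\|^2/\lambda\\&\ge c-\langle D,q_{\bar v}\rangle-\|D\|_2\|e\|+\|e\|^2/\lambda\\&\ge c-\langle D,q_{\bar v}\rangle-\lambda\|D\|_2^2/4 .\end{aligned}$$
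Thm. 5 now yields $\langle D,\bar q-q_{\bar v}\rangle\le\lambda\|D\|_2^2/4+r(\delta)^2/\lambda$. Choose $\lambda=2r(\delta)/\|D\|_2$. ■

### 4.2 A general bound: all relaxations at once

In a general relaxation the worst profile depends on the classifier, so we need a bound that is uniform in $D$. Let $J=\lceil\log_2m\rceil$ and
$$r'(\delta)=r\big(\delta\,2^{-2J(J+1)}\big)=O\Big(\sqrt{\big(R^2+\log^2m+\log(1/\delta)\big)/m}\Big).$$
The cost of uniformity is added to $R^2$ and does not multiply it.

**Theorem 9** *Let $r'=r'(\delta)$. With probability at least $1-\delta$, every weight function $D$ satisfies*
$$\langle D,q_{\bar v}\rangle\ge\langle D,\bar q\rangle-6r'\|D\|_2 .$$
*On the same event, every relaxation $C$ satisfies*
$$\rho_C(\bar v)\ge\mathbb E_B\,\rho_C(\hat q_B)-6\,\omega_C(r').$$

**Proof:** Consider the weight functions
$$D_0=\sum_{j=0}^{J-1}2^jc_j\mathbf 1_{(0,t_j]},$$
where $t_j\in(0,2^{-j}]$ and $c_j\in[0,2]$ are multiples of $2^{-J}$. There are at most $2^{2J(J+1)}$ of them. With probability at least $1-\delta$, the bound of Thm. 8 holds with $r'$ for all of them. We work on this event.

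Let $\Phi(t)=\int_0^t(\bar q-q_{\bar v})$, a 2-Lipschitz function with $\Phi(0)=0$. For $j\ge0$, let $\Phi_j$ be the maximum of $[\Phi]_+$ on $[2^{-j-1},2^{-j}]$. For $j<J$, round a maximizer up to a multiple $t_j$ of $2^{-J}$, and round $[\Phi(t_j)]_+$ down to a multiple $c_j$ of $2^{-J}$. Then $\Phi_j\le c_j+3\cdot2^{-J}$.

Put $x_j=2^{j/2}c_j$. The corresponding $D_0$ satisfies
$$\langle D_0,\bar q-q_{\bar v}\rangle=\sum_j2^jc_j\Phi(t_j)\ge\|\mathbf x\|_2^2,\qquad \|D_0\|_2^2\le\sum_{j,j'}x_jx_{j'}2^{-|j-j'|/2}\le6\|\mathbf x\|_2^2 .$$
Hence $\|\mathbf x\|_2\le\sqrt6\,r'$. For $j\ge J$ we have $\Phi_j\le2^{1-j}$. Since $r'\ge22/\sqrt m$,
$$\Big(\sum_{j\ge0}2^j\Phi_j^2\Big)^{1/2}\le\sqrt6\,r'+\frac{3+\sqrt8}{\sqrt m}\le3r' .$$

Now let $D$ be any weight function. Monotonicity gives $\sum_j2^{-j}D(2^{-j-1})^2\le4\|D\|_2^2$. By Eq. (3) and the Cauchy–Schwarz inequality,
$$\langle D,\bar q-q_{\bar v}\rangle=\int\Phi\,d\nu\le\sum_j\Phi_jD(2^{-j-1})\le6r'\|D\|_2 .$$
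The second claim follows from Lemma 15 and the concavity of $\rho_C$. ■

The family in [SSS08] also allows a penalty $f$, giving the margin $\inf_D(\langle D,q\rangle+f(D))$. Since margins lie in $[-1,1]$, only the profiles in $C=\{f\le\inf f+3\}$ matter in this infimum. The second claim therefore holds for the penalized margin too, with the modulus of this set.

### 4.3 Classification error and smooth losses

Thm. 5 also bounds the error in terms of the number of small training margins. Fix $\gamma\in(0,1]$ and $\eta\in(0,\frac14]$, and let $\mathrm{clip}$ denote truncation to $[-1,1]$. Put $\bar h(x)=\mathbb E_B\,\mathrm{clip}(v_B(x)/\gamma)$. Consider the classifier that predicts a random sign with mean $\mathrm{clip}(\bar h(x)/(1-2\eta))$.

**Corollary 10** *Let $\hat L$ be the average, over bags $B$, of the fraction of $B$ on which $v_B$ has margin below $\gamma$. Let $\kappa=(R^2/\gamma^2+\ln(1/\delta))/m$. With probability at least $1-\delta$, the error of this classifier is at most*
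$$(1+4\eta)\hat L+4\kappa/\eta .$$

**Proof:** Take $u_B(z)=\frac12\big(1-\mathrm{clip}(y\,v_B(x)/\gamma)\big)$. Then $\ell=1$, and the contraction principle [BLM13] gives Eq. (1) with $R_{\mathcal U}=R/(2\gamma)$. Let $G(u)=[u]_+$ and $\lambda=4\eta$, so that $G_\lambda(u)\ge[u-\eta]_+$. Thm. 5 gives $\mathbb E_z[\bar u(z)-\eta]_+\le\hat L+2\kappa/\eta$. The probability of a mistake on $z$ is at most $[\bar u(z)-\eta]_+/(1-2\eta)$, and $1/(1-2\eta)\le1+4\eta\le2$. ■

If we aim at a level $L$ and set $\eta=\min\{\frac14,\sqrt{\kappa/L}\}$, then $\hat L\le L$ implies error at most
$$L+8\sqrt{L\kappa}+16\kappa .$$
This has the form of the uniform margin bounds with their logarithms removed. For $L=0$ it is the optimal weak-to-strong rate of [LR22]. For $\gamma=1$ and empirical risk minimization on each bag, $\hat L$ is at most the sample error of the best hypothesis. Bernstein's inequality then recovers the optimal agnostic rate, for a learner that knows the order of magnitude of the best error.

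**Corollary 11** *Let $\phi:\mathbb R\to\mathbb R_+$ be convex with a $\beta$-Lipschitz derivative, such as the logistic loss, and let $\eta>0$. With probability at least $1-\delta$,*
$$\mathbb E_z\,\phi(y\,\bar v(x))\le(1+\eta)\,\mathbb E_B\frac1s\sum_{i\in B}\phi(y_iv_B(x_i))+\Big(1+\frac1\eta\Big)\frac{16\beta\,(R^2+\ln(1/\delta))}{m}.$$

**Proof:** Since $(\phi')^2\le2\beta\phi$, the function $\sqrt\phi$ is $\sqrt{\beta/2}$-Lipschitz. Hence $\phi\le G_\lambda$ for $G=(1+\eta)\phi$ and $1/\lambda=(1+1/\eta)\beta/2$. Apply Thm. 5 with $u_B(z)=y\,v_B(x)$. ■

## 5 A sample-optimal boosting algorithm

The algorithm in Fig. 1 replaces the average over all bags by a random sample of bags. It makes $O(m\log(m)/\epsilon^2)$ calls to the weak learner and does not need to know $R$ or $\delta$.

```
INPUT:  examples z_1, ..., z_m;  relaxation C;  accuracy ε
FOR j = 1, ..., m
    Draw a uniformly random bag B_j of m/4 examples
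    Run the booster of [SSS08] on B_j, obtaining v_j whose
        relaxed margin on B_j is within ε of the maximum
OUTPUT: (v_1 + ... + v_m) / m
```

Figure 1: Bagged maximization of a relaxed margin.

**Theorem 12** *For every distribution $P$, each of the following holds for the output of Fig. 1 with probability at least $1-3\delta$.*

*(i) For the soft margin at level $\alpha$, the shortfall is at most $\epsilon+3r(\delta)/\sqrt\alpha$.*

*(ii) For any relaxation $C$, the shortfall is at most $\epsilon+10\,\omega_C(r'(\delta))$.*

The next theorem gives matching lower bounds. It applies to all learners that output a voting classifier, whatever their running time.

**Theorem 13** *There are absolute constants $c,c_0>0$ such that the following hold.*

*(i) Let $\mathcal H$ be any $\pm1$-valued class of VC dimension $d\ge2$, let $\alpha\in(0,1]$, and let $\epsilon,\delta\le1/20$. A learner whose soft-margin shortfall is at most $\epsilon$ with probability $1-\delta$ for every $P$ needs $m\ge c\,(d+\ln(1/\delta))/(\alpha\epsilon^2)$.*

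*(ii) Let $C$ be any relaxation and let $c_0\ln m\le d\le m$. There is a $\pm1$-valued class of at most $2^d$ hypotheses, hence of VC dimension at most $d$, on which every learner has expected shortfall at least $c\,\omega_C(\sqrt{d/m})$ for some $P$.*

We discuss the consequences before giving the proofs. The first parts show that the sample complexity of the soft margin is
$$\Theta\Big(\frac{d+\log(1/\delta)}{\alpha\epsilon^2}\Big)$$
for every class of VC dimension $d\ge2$. A positive soft margin implies error below $\alpha$. So if the best soft margin is $\gamma>0$, then $O((d+\log(1/\delta))/(\alpha\gamma^2))$ examples yield a weighted majority with error below $\alpha$.

For the second parts, note that $\omega_C(r)\ge r$ when $r\le1$. Take $\epsilon=1/\sqrt m$ and integrate Thm. 12(ii) over $\delta$. For every relaxation, the minimax expected shortfall over classes of VC dimension $d$ is then
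$$\Theta\big(\omega_C(\sqrt{d/m})\big)\qquad\text{whenever } c_0\ln^2m\le d\le m,$$
with constants that do not depend on $C$.

**Example 1** *Let $C=\{\|D\|_p\le\Lambda\}$ with $2\le p<\infty$ and $\Lambda\ge1$. By interpolation $\|D\|_2\le\Lambda^{p/(2p-2)}$, with equality for a profile that is constant on its support. Hence $\omega_C(r)=\min\{1,\Lambda^{p/(2p-2)}r\}$. For the $\ell_2$ constraint proposed in [SSS08], the optimal rate is $\min\{1,\Lambda\sqrt{d/m}\}$.*

**Example 2** *Let $C=\{\|D\|_p\le\Lambda\}$ with $1<p<2$ and $\Lambda\ge2$. Taking $\tau=\Lambda r^{-2/p}$ gives $\omega_C(r)\le2\Lambda r^{2-2/p}$. A mixture of the uniform profile with $r^{-2}\mathbf 1_{(0,r^2]}$ gives a matching lower bound, up to the trivial bound 1. The optimal rate is $\min\{1,\Lambda(d/m)^{1-1/p}\}$.*

The averaging cannot simply be dropped. There are realizable problems on which, with constant probability, some consistent hypothesis has error of order $(d/m)\log(m/d)$ [AO07]. That hypothesis maximizes every empirical relaxed margin exactly. For $\alpha$ of the same order as its error, its soft-margin shortfall is 2. Thm. 12 gives shortfall $O(1/\sqrt{\log(m/d)})$ on the same problem.

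### 5.1 Proof of the upper bounds

**Proof:** [of Thm. 12] Let $\hat v$ be the output. Given the sample, it is an average of $m$ independent elements of the unit ball of $L_2(P)$ with mean $\bar v$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\hat v-\bar v\|_{L_2(P)}\le\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt m}\le r(\delta).$$
By Lemma 14(b), it follows that $\|q_{\hat v}-q_{\bar v}\|_2\le r(\delta)$.

Fix a voting classifier $v$, and let $\hat q_{v,B}$ be the quantile function of its margins on $B$. The booster guarantees
$$\rho_C(\hat q_B)\ge\rho_C(\hat q_{v,B})-\epsilon. \tag{4}$$
Lemma 16 provides numbers $x_B\ge0$ such that $\langle D,q_v-\hat q_{v,B}\rangle\le x_B\|D\|_2$ for all weight functions $D$. With probability at least $1-\delta$ they satisfy $\mathbb E_Bx_B\le r(\delta)$.

For (i), we have $\rho_C(q)=\langle D,q\rangle$ with $D=\frac1\alpha\mathbf 1_{(0,\alpha]}$. Combining the bounds above with Thm. 8 gives $\rho_C(\hat v)\ge\rho_C(v)-\epsilon-3r(\delta)/\sqrt\alpha$.

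For (ii), Thm. 9 gives $\langle D,\bar q-q_{\hat v}\rangle\le7r'\|D\|_2$ for all weight functions. We use Lemma 15, concavity, Eq. (4), and Lemma 15 again:
$$\begin{aligned}\rho_C(\hat v)&\ge\mathbb E_B\,\rho_C(\hat q_B)-7\omega_C(r')\\&\ge\rho_C(v)-\epsilon-\big(7+\mathbb E_B\max\{2,x_B/r'\}\big)\,\omega_C(r')\\&\ge\rho_C(v)-\epsilon-10\,\omega_C(r').\end{aligned}$$
In both parts, let $\rho_C(v)$ increase to its supremum. ■

### 5.2 Proof of the lower bounds

**Proof:** [of Thm. 13(i)] Let $x_0,\dots,x_{d-1}$ be shattered. Give $x_0$ mass $1-\alpha$ and label $+1$. Give each other point $x_j$ mass $\alpha/(d-1)$ and a label with mean $\beta\xi_j$, where $\xi_j\in\{\pm1\}$ and $\beta\le\frac12$.

A hypothesis with $h(x_0)=1$ and $h(x_j)=\xi_j$ has soft margin $\beta$. The soft margin of any $v$ is at most its mean margin on the event $x\ne x_0$. So its shortfall is at least
$$S=\beta\Big(1-\frac1{d-1}\sum_{j\geq1}\xi_jv(x_j)\Big)\in[0,2\beta].$$

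Let the $\xi_j$ be independent and uniform, and set $\beta=\frac12\min\{1,\sqrt{(d-1)/(\alpha m)}\}$. Flipping one sign changes the law of the sample by at most $3m\alpha\beta^2/(d-1)\le3/4$ in relative entropy. Pinsker's inequality gives $\mathbb E\,\xi_jv(x_j)\le2/3$, and hence $\mathbb ES\ge\beta/3$. It follows that $S>\beta/6$ with probability at least $1/11$. A successful learner thus requires $\beta<6\epsilon$, that is, $m>(d-1)/(144\alpha\epsilon^2)$.

Next let all the $\xi_j$ be equal, and set $\beta=2\epsilon$. By the Bretagnolle–Huber inequality, for one of the two signs we have $S\ge\beta$ with probability at least $\frac14e^{-3m\alpha\beta^2}$. Hence $m\ge\ln(1/(4\delta))/(12\alpha\epsilon^2)$. ■

**Proof:** [of Thm. 13(ii)] Put $r=\sqrt{d/m}$. Choose $D\in C$ for which the infimum in Definition 3 is at least $\omega_C(r)/2$. That infimum is also at least $r$. Let
$$A=\int_0^{r^2}D,\qquad \tau=A/r^2 .$$
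Since $D\le\tau$ on $(r^2,1]$, we have $\int[D-\tau]_+\le A$.

Divide $(0,1]$ into $M=64m$ equal cells, and let $D_j$ be the mean of $D$ on cell $j$. Put
$$a_j=\min\{D_j,\tau\},\qquad N=r\,\|\mathbf a\|_2/\sqrt M .$$
On cell $j+1$ we have $\min\{D,\tau\}\le a_j$. Therefore $r\|\min\{D,\tau\}\|_2\le r\tau/\sqrt M+N\le A+N$, and
$$2A+N\ge\max\{r,\ \omega_C(r)/2\}. \tag{5}$$
We use one of two constructions, according to which of $A$ and $N$ dominates.

*Case $N\le32A$.* Let $\mathcal H$ contain all sign patterns on $d$ points. Give $d-1$ of the points mass $1/(2m)$ each, give the last point the remaining mass, and choose the target labeling uniformly. The optimal relaxed margin is 1.

Each light point is unseen with probability at least $1/2$, and then receives a non-positive margin with probability at least $1/2$. The total mass $\mu$ of light points with non-positive margin thus satisfies $\mu\le r^2$ and $\mathbb E\mu\ge(d-1)/(8m)$. The shortfall is at least $\int_0^\mu D\ge\mu A/r^2$. Its expectation is at least $A/16$, which suffices by Eq. (5).

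*Case $N>32A$.* Put $\theta_j=r^2a_j/(16N)$ and $\mu_j=\frac12-\theta_j$. Then
$$0\le\theta_j\le\tfrac12,\qquad \|\boldsymbol\theta\|_2^2=d/4,\qquad \frac1M\sum_ja_j\theta_j=N/16 .$$
Let $\mathcal X=[M]\times[64]$, with every label equal to $+1$. Draw $2^d$ hypotheses independently, where the values $h(j,k)$ are independent signs with mean $\mu_j$. Independently draw $\boldsymbol\xi$ uniformly from $[64]^M$, and let $P$ be uniform on the points $(j,\xi_j)$.

We first show that the optimum is close to $\frac12$ or larger. Let
$$W(h)=\prod_j\frac{1+h(j,\xi_j)/2}{1+\mu_jh(j,\xi_j)} .$$
This likelihood ratio changes the mean of each $h(j,\xi_j)$ to $\frac12$, and
$$\mathbb EW^2=\prod_j\Big(1+\frac{\theta_j^2}{1-\mu_j^2}\Big)\le e^{d/3}.$$
Give each drawn hypothesis the weight $2^{-d}W(h)$. The total weight has mean 1, each of the $M$ margins has mean $\frac12$, and all these quantities have variance at most $2^{-d}e^{d/3}\le e^{-d/3}$. Normalizing the weights changes each margin by at most the deviation of the total weight from 1. The relaxed margin is at least the smallest margin, so
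$$\mathbb E\sup_v\rho_C(v)\ge\tfrac12-(\sqrt M+1)e^{-d/6}\ge\tfrac12-r/1000, \tag{6}$$
provided that $c_0$ is large enough.

Now let $v$ be the output of a learner, which may depend arbitrarily on $\mathcal H$. Put $A'=\frac1M\sum_j(D_j-a_j)$. By Jensen's inequality $A'\le\int[D-\tau]_+\le A$. By the rearrangement inequality,
$$\rho_C(v)\le\frac1M\sum_jD_j\,v(j,\xi_j)\le A'+\frac1M\sum_ja_j\,v(j,\xi_j).$$

Condition on $\mathcal H$ and on the sample. For each index $j$ absent from the sample, $\xi_j$ is still uniform. The conditional expectation of $\sum_ja_jv(j,\xi_j)$ is therefore at most $\sum_ja_j\mu_j+\max_h|Z(h)|$, where
$$Z(h)=\sum_{j\text{ seen}}a_j\big(h(j,\xi_j)-\mu_j\big)+\sum_{j\text{ unseen}}\frac{a_j}{64}\sum_{k=1}^{64}\big(h(j,k)-\mu_j\big).$$
The sample is independent of $\mathcal H$. Given the sample, Hoeffding's lemma shows that $Z(h)$ is sub-Gaussian with variance proxy at most $\sum_{j\text{ seen}}a_j^2+\|\mathbf a\|_2^2/64$. Each $j$ is seen with probability at most $1/64$. The maximal inequality for sub-Gaussian variables now gives
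$$\frac1M\,\mathbb E\max_h|Z(h)|\le\frac1M\sqrt{2\ln(2^{d+1})\cdot\frac{\|\mathbf a\|_2^2}{32}}\le\frac N{32}.$$
Since $\frac1M\sum_ja_j\mu_j=\frac12(1-A')-N/16$, we obtain
$$\mathbb E\,\rho_C(v)\le\frac12+\frac A2-\frac N{32}\le\frac12-\frac N{64}.$$

By Eqs. (5) and (6), the expected shortfall is at least $N/64-r/1000\ge c\,\omega_C(r)$. This holds even if the learner is chosen optimally for each $\mathcal H$, so some realization of $\mathcal H$ has the required property. ■

## 6 Discussion

We have shown that averaging over subsamples makes relaxed-margin boosting statistically optimal without any separability assumption. The only property of the base class that the upper bounds use is the edge it can attain on random labels.

Several questions remain. The result for the soft margin holds for all $d$, but the result for general relaxations has an additive $\log^2m$ next to $d$, and we do not determine the rate for smaller $d$. The general lower bound concerns a worst-case class, and a particular class may be easier. Finally, Fig. 1 uses $m$ runs of the booster. It would be useful to know how few runs suffice, and whether a suitable regularization of the weights could replace them by one.

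## A Technical lemmas

**Lemma 14** *Let $X$ and $Y$ be bounded random variables on a common probability space.*

*(a) For $t\in(0,1]$ and $b\in\mathbb R$, we have $\mathbb E[b-X]_+\ge tb-\int_0^tq_X$, with equality at $b=q_X(t)$.*

*(b) $\|q_X-q_Y\|_2^2\le\mathbb E(X-Y)^2$.*

**Proof:** Part (a) is the formula of [RU00]. It follows from $\int_0^1[b-q_X]_+\ge\int_0^t(b-q_X)$. Part (b) follows from the rearrangement inequality $\mathbb EXY\le\langle q_X,q_Y\rangle$. ■

**Lemma 15** *Let $q,q'$ take values in $[-1,1]$, and suppose that $\langle D,q-q'\rangle\le x\|D\|_2$ for all weight functions $D$. Then for every relaxation $C$ and every $r>0$,*
$$\rho_C(q')\ge\rho_C(q)-\max\{2,x/r\}\,\omega_C(r).$$

**Proof:** For $D\in C$ and $\tau\ge0$, the function $\min\{D,\tau\}$ is a weight function. So
$$\langle D,q-q'\rangle\le2\int[D-\tau]_++x\|\min\{D,\tau\}\|_2 .$$
Optimize over $\tau$, and then take the infimum of $\langle D,q'\rangle$ over $C$. ■

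**Lemma 16** *Fix a voting classifier $v$. There are numbers $x_B\ge0$ such that $\langle D,q_v-\hat q_{v,B}\rangle\le x_B\|D\|_2$ for all weight functions $D$, and with probability at least $1-\delta$,*
$$\mathbb E_Bx_B\le\sqrt{128\ln(2/\delta)/m}\le r(\delta).$$

**Proof:** Let $p(b)$ and $\hat p_B(b)$ be the probabilities that the margin of $v$ is at most $b$, under $P$ and on $B$ respectively. Put
$$Y_B(b)=\Big[\sqrt{\hat p_B(b)}-\sqrt{p(b)}\Big]_+ .$$
Since $D(t)\le\|D\|_2/\sqrt t$,
$$\langle D,q_v-\hat q_{v,B}\rangle=\int_{-1}^1\int_{p(b)}^{\hat p_B(b)}D(t)\,dt\,db\le2\|D\|_2\int_{-1}^1Y_B(b)\,db .$$
We therefore take $x_B=2\int_{-1}^1Y_B$.

Relative entropy dominates the squared Hellinger distance, so Chernoff's bound gives $\Pr[Y_B(b)>y]\le e^{-sy^2}$. Hence $\mathbb Ee^{sY_B(b)^2/2}\le2$. By Jensen's inequality the same bound holds for the average $\bar Y$ of $Y_B(b)$ over $B$ and $b$. Thus $\bar Y\le\sqrt{2\ln(2/\delta)/s}$ with probability at least $1-\delta$, and $\mathbb E_Bx_B=4\bar Y$. ■

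## References

[ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

[AHLZ24] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *COLT*, 2024.

[AO07] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Bre96] L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

[CLZ26] A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.

[DN21] J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49, 2021.

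[GKL20] A. Grønlund, L. Kamma, and K. G. Larsen. Margins are insufficient for explaining gradient boosting. In *NeurIPS*, 2020.

[Han16] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

[HL25] M. M. Høgsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. In *COLT*, 2025.

[HLZ24] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. In *FOCS*, 2024.

[Høg26] M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

[KP02] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

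[Lar23] K. G. Larsen. Bagging is an optimal PAC learner. In *COLT*, 2023.

[LCDS20] D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. In *NeurIPS*, 2020.

[LR22] K. G. Larsen and M. Ritzert. Optimal weak to strong learning. In *NeurIPS*, 2022.

[LS25] K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. Preprint, 2025.

[Mau91] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

[MQZ26] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. Preprint, 2026.

[RU00] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

[RZ26] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[SBW24] J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

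[SFBL98] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

[SSS08] S. Shalev-Shwartz and Y. Singer. On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. In *COLT*, 2008.

[SZ20] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.
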